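# When pre-training hurts every adapter: sharp speed limits for parameter-efficient fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Better pre-training can make low-rank adaptation (LoRA) slower. In a single-index model with pre-training alignment $\mu\to1$, Nwemadji, Loureiro and Barbier found a search phase of length $(1-\mu)^{-2}\log d$. We determine how much of this delay can be removed by redesigning the adapter. We place their neuron in a $d\times d$ layer and let the update be an arbitrary smooth function of parameters trained by gradient flow.

No fixed adapter of rank one improves the exponent $2$. Neither does any fixed adapter that, like LoRA, uses all of its rank at first order. At equal normalization, LoRA is optimal in this class, including the leading constant, for linear, ReLU and Hermite activations. However, adding to LoRA a frozen copy of its initial direction lowers the exponent to $1$, with no tuning. Nothing better is possible: every smooth adapter with $p=o(d^2)$ parameters needs time of order $(1-\mu)^{-1}\log(d^2/p)$, and we find the sharp constant. Full fine-tuning needs only bounded time.

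## 1 Introduction

Large models are usually adapted to a new task by training few parameters. A parameter-efficient method freezes a pre-trained matrix $W_0$ and replaces it by
$$W=W_0+\Phi(\theta),\qquad \theta\in\mathbb R^p,$$
where $p$ is much smaller than the number of entries of $W_0$. We call the map $\Phi$ an *adapter*. LoRA [1] takes $\Phi$ to be a product of two thin matrices, and many other maps have been proposed since.

Nwemadji *et al.* [2] asked how the quality of $W_0$ affects LoRA. Their teacher is a neuron $\phi(\omega_\star\cdot x)$, their pre-trained weight is $\mu\omega_\star$, and their adapter is $u\omega$ with $\omega$ on the sphere. In the limit of small learning rate, they show that the search phase ends at time
$$t_{\rm exit}\sim\frac{\tau(\mu)}2\log d,\qquad \tau(\mu)=\frac{-B+\sqrt{B^2+4A^2}}{2A^2}.\tag{1}$$
Here $A$ is the signed size of the initial gradient, and $-B$ is the curvature of the loss orthogonally to the teacher. As $\mu\to1$, $A$ vanishes linearly and $\tau(\mu)$ diverges like $(1-\mu)^{-2}$.

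Formula (1) describes one adapter. The delay might come from the product form, from the rank constraint, or from having few parameters at all. We separate these causes by proving lower bounds for all smooth adapters, together with matching constructions. Our **main contributions** are the following.

- First, the exponent $2$ is forced by the rank. It holds for every fixed rank-one adapter, and for every fixed rank-$R$ adapter whose first-order variation already contains a matrix of rank $R$. For linear, ReLU and Hermite activations, even the constant in (1) is optimal as $\mu\to1$ (Props. 1 and 2).
- Second, one spare unit of rank gives a quadratic speed-up. LoRA with a frozen copy of its initial direction needs time of order $(1-\mu)^{-1}\log\frac d{1-\mu}$, without knowing $\mu$. In the model of [2], this costs one extra scalar (Prop. 3).
- Third, the exponent $1$ is forced by parameter efficiency alone, at any rank. We obtain the sharp logarithmic factors and constants (Prop. 4).

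**Additional related work.** The closest general bounds come from lazy training. Chizat *et al.* [3] and Boix-Adserà and Littwin [4] bound the time for which a smooth model follows its linearization, using the fact that the decrease of the loss controls the path length. For the linear activation, [4, Thm. 1.2] already implies a lower bound of order $(1-\mu)^{-1}$. Our Lemma 2 refines their path-length argument across scales, which yields the logarithms and constants. Smoothness alone cannot give the exponent $2$, as Prop. 3 shows.

Levin *et al.* [5] observed that no smooth parametrization of bounded-rank matrices covers the tangent cone at a rank-deficient point. Our Lemma 3 is a quantitative obstruction of this kind, valid on a neighborhood of the initialization.

For the product parametrization, the effects of small and of unbalanced initialization are well understood [6, 7]. Xu *et al.* [8] prove upper bounds for LoRA from small initialization that are inversely proportional to the size of a rank-one residual. Dayi and Chen [9] also study rank-one residuals. Recent work treats the conditioning of LoRA near its minimizers [10] and the geometry of parameter-efficient methods [11]. We know of no earlier sharp time bound that holds over all adapters.

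## 2 Setting

For a single neuron every update has rank one, so a comparison of adapters requires a layer. Let $W_\star\in\mathbb R^{d\times d}$ have unit rows $\omega_1^\star,\dots,\omega_d^\star$, and let
$$\mathcal L(W)=\tfrac12\,\mathbb E\,\|\phi(Wx)-\phi(W_\star x)\|^2,\qquad x\sim\mathcal N(0,I_d).$$
The activation acts entrywise. It is either ReLU or a non-constant $C^2$ function whose first two derivatives grow at most polynomially. Norms are Euclidean or Frobenius unless marked otherwise.

Pre-training has found every row except row $i$, which it has found with strength $\mu\in(0,1)$:
$$W_0=W_\star-\varepsilon E,\qquad \varepsilon=1-\mu,\qquad E=e_i\,\omega_\star^\top,\qquad\omega_\star=\omega_i^\star .$$
Row $i$ is thus the model of [2]. The index $i$ and the direction $\omega_\star$ are independent and uniform. The adapter is chosen before they are drawn, and it may depend on $\phi$, $d$ and $\mu$.

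For $z\sim\mathcal N(0,1)$, put
$$A=\mathbb E\big[(\phi(z)-\phi(\mu z))\,z\,\phi'(\mu z)\big],\quad b=\mathbb E[\phi'(z)^2],\quad c=\mathbb E[z^2\phi'(z)^2],\quad h=\min(b,c).$$
This $A$ is the coefficient in (1). As $\mu\to1$ we have $A\sim c\varepsilon$ and $B\to-b$ (Lemma 1), so $\tau(\mu)\sim b/A^2$.

### 2.1 Adapters and gradient flow

An adapter is a map $\Phi$ from an open neighborhood of $0\in\mathbb R^p$ to $\mathbb R^{d\times d}$, with $\Phi(0)=0$ and a locally Lipschitz derivative. The variable $\theta$ is the displacement from initialization. As in the derivation of (1), training follows the small-step limit of one-pass SGD,
$$\dot\theta=-\nabla_\theta\,\mathcal L(W_0+\Phi(\theta)),\qquad\theta(0)=0 .$$
The exit time of [2] refers to the coordinates of LoRA. To compare different adapters we use the *halving time*
$$T=\inf\{t:\ \mathcal L(W_0+\Phi(\theta(t)))\le L_0/2\},\qquad L_0=\mathcal L(W_0).$$

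Unless stated otherwise, $d\to\infty$ and $\mu\to1$ jointly, at any relative speed. Terms $o(1)$ tend to zero in probability over $(i,\omega_\star)$.

### 2.2 Smoothness and saturation

Rescaling $\theta$ changes the unit of time, so sharp constants require a normalization. Both definitions below concern a ball $\|\theta\|\le r$, whose radius is fixed but may be arbitrarily small.

- The adapter is **$\beta$-smooth** if $D\Phi$ is $\beta$-Lipschitz in operator norm on the ball.
- The adapter is **saturated of rank $R$, with turning rate $\kappa$**, if $\operatorname{rank}\Phi\le R$ on the ball and, for some $v\in\mathbb R^p$, the matrix $Y(\theta)=D\Phi(\theta)v$ is $\kappa$-Lipschitz on the ball and $Y(0)$ has $R$ singular values at least $1$.

In asymptotic statements, $\beta$, $\kappa$ and an upper bound on $\|v\|$ are fixed. Corollary 5 needs no normalization.

Saturation means that the adapter uses all of its rank at first order. Every $\beta$-smooth rank-one adapter with $D\Phi(0)\ne0$ is saturated, with $\kappa=\beta/\|D\Phi(0)\|_{\rm op}$. If $D\Phi(0)=0$, the flow never moves.

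**Examples.** LoRA of rank $R$ and scale $\alpha$ is $\Phi=U\Omega$, started from $U=0$ and $\Omega=\alpha\Xi$, where $\Xi\in\mathbb R^{R\times d}$ has orthonormal rows. It is $1$-smooth and saturated with $\kappa=1/\alpha$. It remains saturated under any fixed ratio of learning rates [12]. The three-factor form of [13] is also saturated.

The spherical flow of [2], started at $u=0$, is the gradient flow of $\Phi=u\omega^\top/\|\omega\|$ from $\|\omega\|=1$. Its turning rate is $1/(1-r)$, which is arbitrarily close to $1$.

## 3 Main results

### 3.1 The price of low rank

**Proposition 1 (Saturated adapters).** *For fixed $R$, every saturated adapter of rank $R$ and turning rate $\kappa$ satisfies*
$$T\ge(1-o(1))\,\frac{h}{2\kappa^2A^2}\,\log d .$$
*If $\phi(z)=z$ and $R=1$, this also holds for each fixed $\mu\in(0,1)$ as $d\to\infty$, with $h=1$ and $A=1-\mu$.*

The reason is geometric. However small the update $\Phi(\theta)$ is, its *direction* stays within an angle of about $\kappa\|\theta\|$ of a fixed subspace, and that subspace is almost orthogonal to $E$. The parameters must therefore travel a distance of order one, while the available decrease of the loss is only of order $\varepsilon^2$. The proof is in App. B.

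To show that the bound is attained, we prove the analogue of (1) for the nonlinear flow, uniformly in $\mu$ and $d$ (App. C).

**Proposition 2 (LoRA).** *Fix $\varsigma>0$. LoRA of rank $R=o(d)$ and scale $\alpha$, with $\alpha^2\ge\varsigma A$, satisfies*
$$T\le(1+o(1))\,\frac{\tau_\alpha}2\log\frac dR,\qquad \tau_\alpha=\frac{b\alpha^2+\sqrt{b^2\alpha^4+4A^2}}{2A^2}.$$

For $\alpha=1$ and fixed $R$, the right side is asymptotic to $\frac b{2A^2}\log d$. We compare it with Prop. 1 at $\kappa=1$.

**(a) Linear activation.** Formula (1) gives $\tau(\mu)\le(1-\mu)^{-2}+1$. Consider any $1$-smooth rank-one adapter with $\|D\Phi(0)\|_{\rm op}\ge1$, which is the normalization of LoRA. Prop. 1 bounds its time constant below by $(1-\mu)^{-2}$. So at *every* alignment, no such adapter lowers $\tau(\mu)$ by more than $1$.

**(b) ReLU and Hermite activations.** ReLU has $b=c=1/2$, and $\mathrm{He}_k$ has $c=(2k-1)b$. Hence $h=b$ and the two propositions match. In particular, the strong-alignment constant of [2, Prop. 3] is optimal among all saturated adapters with $\kappa\le1$.

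**(c) Erf and sigmoid.** Here $c<b$, and the bounds differ by the constant factor $b/c$.

### 3.2 One spare unit of rank

Raising the rank of LoRA leaves it saturated. To escape Prop. 1, the extra rank must be absent at first order. Fix a unit vector $\xi$ and a scale $\alpha>0$, and define the **twin adapter**
$$\Phi=u\,\omega^\top+\bar u\,\xi^\top,\qquad u(0)=\bar u(0)=0,\quad\omega(0)=\alpha\xi .$$
The vectors $u,\bar u,\omega$ are trained and $\xi$ is frozen. This adapter is $1$-smooth and has rank two. Its first-order variations have rank one, and all nonzero singular values of $D\Phi(0)$ equal $\sqrt{1+\alpha^2}$.

**Proposition 3 (Quadratic speed-up).** *For every fixed $\alpha>0$, the twin adapter satisfies*
$$T\le(1+o(1))\,\frac{\sqrt{1+\alpha^2}}{2A}\,\log\frac d{1-\mu}.$$

*Remark.* In LoRA, increasing $u$ adds the useless vector $u\,\omega(0)$ to the weights. This is the source of the damping $B$ in (1), and the frozen copy can cancel it. Suppose $\xi\perp\omega_\star$ and write $m=\omega\cdot\omega_\star$. To second order, the loss of row $i$ decreases by
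$$Aum+\tfrac B2(\alpha u+\bar u)^2 .$$
On the plane $\bar u=-\alpha u$ the second term vanishes. The proof in App. D shows that the nonlinear flow attains the resulting growth rate $A/\sqrt{1+\alpha^2}$.

### 3.3 The price of parameter efficiency

We now drop all assumptions on the rank.

**Proposition 4 (All smooth adapters).** *Let $\Phi$ be $\beta$-smooth, with $p=o(d^2)$ parameters.*

*(i) We have*
$$T\ge(1-o(1))\,\frac1{2\beta A}\log\frac{d^2}p .$$

*(ii) If the nonzero singular values of $D\Phi(0)$ are at least a fixed $\sigma>0$, then*
$$T\ge(1-o(1))\,\frac1{2\beta A}\log\frac{d^2}{p\,(1-\mu)} .$$

The proof is in App. E. Both constants are sharp.

- For (i), take LoRA with $p=2Rd$ and $\alpha^2=\varsigma A$. Prop. 2 matches the bound within a factor $1+b\varsigma$, and $\varsigma$ is arbitrary. This choice retunes the initialization for each $\mu$.
- For (ii), the twin adapter has $p=3d$ and matches the bound within a factor $\sqrt{1+\alpha^2}$, with $\alpha$ arbitrary.

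By contrast, full fine-tuning has $T\le(1+o(1))\log2/(2h)$, by local strong convexity (Lemma 1).

When one adapter is used for all checkpoints, the exponents do not depend on any normalization.

**Corollary 5 (Fixed adapters).** *Fix $d$ and an adapter, and let $\mu\to1$. There is a constant $C$, depending only on $\phi$, such that the following hold.*

*(i) With probability at least $1-Cp/d^2$, we have $T=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$.*

*(ii) If the adapter has rank $R=1$, or is saturated of rank $R$, then $T=\Omega(\varepsilon^{-2})$ with probability at least $1-CR/d$.*

*(iii) The twin adapter has $T=O(\varepsilon^{-1}\log\varepsilon^{-1})$ whenever $0<|\xi\cdot\omega_\star|\le\delta_0$, where $\delta_0>0$ depends only on $\phi$ and $\alpha$.*

*Remark (momentum).* Suppose training follows $\ddot\theta+f(t)\dot\theta=-\nabla_\theta\mathcal L$ from rest, with any friction $f\ge0$. By Lemma 2, the leading terms in Props. 1 and 4(i) become
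$$\frac{\sqrt h}{2\kappa A}\log d\qquad\text{and}\qquad\frac1{2\sqrt{\beta A}}\log\frac{d^2}p .$$
Momentum can therefore at best halve the exponents.

*Remark (other tasks).* The lower bounds use only local smoothness and strong convexity of the loss, and isotropy of the direction of the initial gradient. For example, take a linear layer with any known $W_0$ and $W_\star=W_0+\varepsilon E$, where $E$ is an isotropic unit matrix of any rank. The same bounds hold, and the adapter may then depend on $W_0$.

**Discussion.** The divergence $(1-\mu)^{-2}$ found in [2] has two separate causes. One factor $(1-\mu)^{-1}$ comes from saturating the rank, and a frozen direction removes it. The other is shared by all smooth parameter-efficient adapters.

Avoiding this last factor requires leaving our hypotheses. One can let the learning rate diverge as $\mu\to1$, normalize the gradients, or build the adapter from a full downstream gradient as in [14]. Like (1), our results concern the small-step limit. They make no claim about the sample complexity of SGD at a finite step size.

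## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[2] G. Nwemadji, B. Loureiro, J. Barbier. When pre-training hurts LoRA fine-tuning: a dynamical analysis via single-index models. arXiv:2602.02855, 2026.

[3] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[4] E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

[5] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

[6] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[7] S. Tarmoun, G. França, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. ICML, 2021.

[8] Z. Xu et al. Understanding the learning dynamics of LoRA: a gradient flow perspective on low-rank adaptation in matrix factorization. AISTATS, 2025.

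[9] A. K. Dayi, S. Chen. Gradient dynamics for low-rank fine-tuning beyond kernels. arXiv:2411.15385, 2024.

[10] V. Castin, K. Nadjahi, P. Ablin, G. Peyré. Balanced LoRA: removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.

[11] X. Li, Z. Sha, C. Yang, D. Shi. A categorical atlas of parameter-efficient fine-tuning: cones, orbits, and gauges. arXiv:2610.12728, 2026.

[12] S. Hayou, N. Ghosh, B. Yu. LoRA+: Efficient low rank adaptation of large models. ICML, 2024.

[13] Q. Zhang et al. Adaptive budget allocation for parameter-efficient fine-tuning. ICLR, 2023.

[14] Y. Zhang, F. Liu, Y. Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. arXiv:2502.01235, 2025.

## A Population loss and a speed limit

Throughout, $\varepsilon$ is small. Constants $C$ may depend on $\phi$ and on the fixed constants of the statement being proved. When a small auxiliary number $\eta>0$ appears, $C$ does not depend on it, while $C_\eta$ may. We write
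$$G(t)=L_0-\mathcal L(W_0+\Phi(\theta(t)))$$
for the decrease of the loss.

### A.1 The loss near the teacher

**Lemma 1.** *There are $\nu=\nu(\varepsilon)\to0$, independent of $d$, and a ball $\mathcal B$ centered at $W_\star$ and containing $W_0$, with the following properties.*

1. *On $\mathcal B$ the Hessian of $\mathcal L$ is block diagonal. The block of row $j$ is within $\nu$, in operator norm, of $bI+(c-b)\,\omega_j^\star\omega_j^{\star\top}$.*
2. *We have $-\nabla\mathcal L(W_0)=AE$, $A\sim c\varepsilon$ and $L_0\sim A^2/(2c)$.*
3. *A continuous path from $W_0$ along which $\mathcal L\le L_0$ stays in $\mathcal B$.*

*Proof.* The loss is a sum over rows of functions $\ell(w)=\frac12\mathbb E(\phi(w\cdot x)-\phi(e\cdot x))^2$, with $\|e\|=1$. For smooth $\phi$,
$$\nabla^2\ell(w)=\mathbb E\Big[\Big(\phi'(w\cdot x)^2+(\phi(w\cdot x)-\phi(e\cdot x))\,\phi''(w\cdot x)\Big)xx^\top\Big].$$
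At $w=e$ this equals $bI+(c-b)ee^\top$. The quadratic form at a vector $a$ depends only on the inner products among $w,e,a$. Continuity at $w=e$ is therefore uniform in $d$, by dominated convergence in dimension three.

For ReLU, let $\vartheta$ be the angle between $w$ and $e$. Then
$$\ell(w)=\tfrac14(\|w\|^2+1)-\tfrac{\|w\|}{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),$$
and differentiation gives $\|\nabla^2\ell(w)-I/2\|_{\rm op}=\sin\vartheta/(\pi\|w\|)$.

This proves item 1 for the ball of radius $2\varepsilon\sqrt{\max(b,c)/h}$. At $W_0$ only row $i$ has a nonzero gradient, and by symmetry that gradient is parallel to $\omega_\star$. Taylor expansion around $W_\star$ then gives item 2. It also gives $\mathcal L>L_0$ on $\partial\mathcal B$, hence item 3. $\square$

Put $h_-=h-\nu$ and $H=\max(b,c)+1$. Along any trajectory, Lemma 1 gives
$$0\le G\le A\langle E,\Phi\rangle-\tfrac{h_-}2\|\Phi\|^2,\qquad\|\nabla\mathcal L(W_0+\Phi)+AE\|\le H\|\Phi\|.\tag{2}$$
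Under gradient flow $\dot G=\|\dot\theta\|^2$. Cauchy–Schwarz and strong convexity give, respectively,
$$\|\theta(t)-\theta(t')\|^2\le|t-t'|\,L_0,\qquad\|\nabla\mathcal L\|^2\ge2h_-\mathcal L\ge A^2/C\quad\text{for }t\le T.\tag{3}$$

Finally, $\mathbb E\langle E,Z\rangle^2=\|Z\|^2/d^2$ for every fixed matrix $Z$. Let $\delta$ be the norm of the projection of $E$ on a fixed subspace of dimension at most $n$. Markov's inequality gives
$$\mathbb P(\delta\ge s)\le\frac n{d^2s^2}.\tag{4}$$

### A.2 The speed limit

**Lemma 2.** *Let $\lambda,r_0,r_1>0$ satisfy $\lambda r_1^2\le L_0$. Suppose that $G\le\frac\lambda2(r_0+\|\theta\|)^2$ whenever the trajectory has $\|\theta\|\le r_1$. Then*
$$T\ge\frac1\lambda\Big(\log\frac{r_1}{r_0}-\frac12\Big).$$
*For the momentum dynamics of Section 3.3, $T\ge\lambda^{-1/2}\log(r_1/r_0)$.*

*Proof.* We may assume $r_0<r_1$ and $T<\infty$. Let $s(t)=r_0+\int_0^t\|\dot\theta\|$. While $s<r_1$ we have $G\le\lambda s^2/2<L_0/2$. So $s$ first reaches $r_1$ at a time $t_1\le T$.

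On $[0,t_1]$ put $y=\dot s/s$ and $V=\log s-G/(\lambda s^2)$. Since $\dot G=\dot s^2$,
$$\dot V=y-\frac{y^2}\lambda+\frac{2G}{\lambda s^2}\,y\le2y-\frac{y^2}\lambda\le\lambda .$$
Now use $V(0)=\log r_0$ and $V(t_1)\ge\log r_1-\frac12$.

With momentum, $\frac12\|\dot\theta\|^2-G$ starts at zero and does not increase. Hence $G\ge0$, so (2) still applies. Moreover $\dot s\le\sqrt{2G}\le\sqrt\lambda\,s$ on $[0,t_1]$, which gives the second bound. $\square$

If the hypothesis holds with $r_0=0$, then $T=\infty$, by letting $r_0\downarrow0$.

## B Saturated adapters: proof of Proposition 1

Let $X=Y(0)$. As a limit of the matrices $\Phi(tv)/t$, it has rank at most $R$, hence exactly $R$. Let $\Pi$ and $\Pi'$ project orthogonally onto the complements of its column space and row space. The subspace $\mathcal S=\{Z:\Pi Z\Pi'=0\}$ has dimension at most $2Rd$, and $Z\mapsto\Pi Z\Pi'$ is the projection onto $\mathcal S^\perp$. Shrinking $r$, we assume $\kappa r\le1/4$.

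### B.1 A saturated adapter turns slowly

**Lemma 3.** *For $\|\theta\|\le r/2$,*
$$\|\Pi\,\Phi(\theta)\,\Pi'\|\le(1+\kappa r)\,\kappa\|\theta\|\,\|\Phi(\theta)\|+400R^3\,\frac{\|v\|}r\,\|\Phi(\theta)\|^2 .$$
*If $R=1$, the left side is at most $\kappa\|\theta\|\,\|\Phi(\theta)\|$.*

*Proof.* Write $\Delta=\Phi(\theta)$, $s=\|\Delta\|$, $Y=Y(\theta)$ and $\zeta=\kappa\|\theta\|\le1/8$. We may assume $s>0$. Note that $\|Y-X\|\le\zeta$.

*Rank one.* Let $\Pi_\Delta,\Pi'_\Delta$ be the analogous projections for $\Delta$. The matrix $Y$ is tangent at $\Delta$ to the manifold of rank-one matrices, so $\Pi_\Delta Y\Pi'_\Delta=0$. Hence $\|\Pi_\Delta X\Pi'_\Delta\|\le\zeta$. The ratios $\|\Pi_\Delta X\Pi'_\Delta\|/\|X\|$ and $\|\Pi\Delta\Pi'\|/s$ are equal: each is the product of the sines of the angle between the column spaces and the angle between the row spaces. Since $\|X\|\ge1$, the claim follows.

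For general $R$ this symmetry is lost. We use instead the rank constraint along the segment through $\theta$ in direction $v$.

*Step 1: a Schur complement.* In the singular bases of $Y$, write $Y=\operatorname{diag}(Y_1,Y_2)$, with $Y_1$ the top $R\times R$ block. Split other matrices into blocks accordingly. Weyl's inequality and the Eckart–Young theorem give $\sigma_{\min}(Y_1)\ge1-\zeta$ and $\|Y_2\|\le\zeta$.

Let $z_0=1/(8\sqrt R\,s)$. For real $|z|\le z_0$, put
$$N=Y+z\Delta,\qquad S(z)=N_{22}-N_{21}N_{11}^{-1}N_{12}.$$
Then $\sigma_{\min}(N_{11})\ge3/4$, $\|N_{12}\|,\|N_{21}\|\le1/8$ and $\|S(z)\|\le1/2$.

Block elimination turns $N$ into $\operatorname{diag}(N_{11},S)$ by left and right multiplication with matrices of operator norm at most $7/6$. The distance from $\operatorname{diag}(N_{11},S)$ to the set $\mathcal V_R$ of matrices of rank at most $R$ is $\|S\|$. Therefore
$$\|S(z)\|\le2\operatorname{dist}(N,\mathcal V_R).$$

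If $|z|\ge2\|v\|/r$, the point $\theta+v/z$ lies in the ball of radius $r$. Then $z\Phi(\theta+v/z)\in\mathcal V_R$, and by Taylor's formula this matrix is within $\kappa\|v\|/(2|z|)$ of $N$. For smaller $|z|$ we use $\|S\|\le1/2$. In both cases,
$$\|zS(z)\|\le\|v\|/r\qquad(|z|\le z_0).\tag{5}$$

*Step 2: extracting a coefficient.* Let $M=Y_1^{-1}\Delta_{11}$. Its nuclear norm is at most $1/(7z_0)$, so $|\det(I+zM)|\le e^{1/7}<1.2$ for $|z|\le z_0$. We have
$$S(z)=Y_2+z\Delta_{22}-z^2\Delta_{21}(I+zM)^{-1}Y_1^{-1}\Delta_{12}.$$
Thus $Q(z)=z\det(I+zM)\,S(z)$ is a matrix polynomial of degree at most $n=R+2\le3R$. Its coefficients of $z$ and $z^2$ are
$$Q_1=Y_2,\qquad Q_2=\Delta_{22}+(\operatorname{tr}M)\,Y_2 .$$
By (5), $\|Q\|\le\Gamma:=1.2\|v\|/r$ on $[-z_0,z_0]$.

Bernstein's inequality states that a trigonometric polynomial $f$ of degree at most $n$ satisfies $\|f'\|_\infty\le n\|f\|_\infty$. Apply it to $f(t)=\langle Z,Q(z_0\sin t)\rangle$ and to $f'$, for each unit matrix $Z$, and evaluate at $t=0$. This gives $\|Q_1\|\le n\Gamma/z_0$ and $\|Q_2\|\le n^2\Gamma/(2z_0^2)$. Hence
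$$\|\Delta_{22}\|\le\Big(\frac{n^2}2+\frac n7\Big)\frac\Gamma{z_0^2}\le400R^3\,\frac{\|v\|}r\,s^2.\tag{6}$$

*Step 3: passing from $Y$ to $X$.* Let the columns of $\mathsf U,\mathsf V$ be the top $R$ left and right singular vectors of $Y$, and let $Z=Y-X$. As in the proof of Wedin's theorem,
$$\Pi\mathsf U=\Pi Z\mathsf VY_1^{-1},\qquad\mathsf V^\top\Pi'=Y_1^{-1}\mathsf U^\top Z\Pi' .$$
Put $a_1=\|\Pi\mathsf U\|_{\rm op}$ and $a_2=\|\mathsf V^\top\Pi'\|_{\rm op}$. Then $a_1\le\zeta/(1-\zeta)$. Since $\|\Pi+\mathsf U\mathsf U^\top\|_{\rm op}\le1+a_1$,
$$a_1^2+a_2^2\le\frac{\|\Pi Z\|^2+\|\mathsf U^\top Z\|^2}{(1-\zeta)^2}\le\frac{(1+a_1)\zeta^2}{(1-\zeta)^2}\le\frac{\zeta^2}{(1-\zeta)^3}.$$
Split $\Delta$ into the orthogonal pieces $\mathsf U\mathsf U^\top\Delta$, $(I-\mathsf U\mathsf U^\top)\Delta\mathsf V\mathsf V^\top$ and its $(2,2)$ block. Cauchy–Schwarz gives
$$\|\Pi\Delta\Pi'\|\le\sqrt{a_1^2+a_2^2}\;s+\|\Delta_{22}\| .$$
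We conclude with (6) and $(1-\zeta)^{-3/2}\le1+2\zeta\le1+\kappa r$. $\square$

### B.2 Conclusion

Let $\delta$ be the norm of the projection of $E$ on $\mathcal S$. Then $\langle E,\Phi\rangle\le\delta\|\Phi\|+\|\Pi\Phi\Pi'\|$. Put
$$\kappa'=(1+\kappa r)\kappa,\qquad h'=h_--800R^3A\|v\|/r=h-o(1).$$
For $\|\theta\|\le r/2$, (2) and Lemma 3 give
$$G\le A(\delta+\kappa'\|\theta\|)\|\Phi\|-\frac{h'}2\|\Phi\|^2\le\frac{A^2}{2h'}\big(\delta+\kappa'\|\theta\|\big)^2.\tag{7}$$
Apply Lemma 2 with $\lambda=A^2\kappa'^2/h'$, $r_0=\delta/\kappa'$ and $r_1=r/2$. The condition $\lambda r_1^2\le L_0$ holds when $r$ is a small enough constant, because $L_0\sim A^2/(2c)$. We obtain
$$T\ge\frac{h'}{\kappa'^2A^2}\Big(\log\frac{\kappa'r}{2\delta}-\frac12\Big).$$
By (4), $\log(1/\delta)\ge(\frac12-o(1))\log d$. Since $r$ can be taken arbitrarily small, the first claim follows.

For $\phi(z)=z$, (2) holds for every $\mu$ with $h_-=1$, $A=\varepsilon$ and $L_0=\varepsilon^2/2$. If $R=1$, the second part of Lemma 3 gives (7) with $h'=1$ and $\kappa'=\kappa$. The same argument proves the second claim. $\square$

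## C LoRA: proof of Proposition 2

**Reduction.** In this appendix and the next, only row $i$ changes. Let $\Delta\in\mathbb R^d$ be its update, and let $g$ be minus the gradient of the loss in that row. Lemma 1 gives
$$g=A\omega_\star-\bar H\Delta,\qquad\|\bar H-bI-(c-b)\omega_\star\omega_\star^\top\|_{\rm op}\le\nu,\tag{8}$$
where $\bar H$ is the Hessian averaged along the segment from $\mu\omega_\star$ to $\mu\omega_\star+\Delta$. By rotational symmetry, $g\in\operatorname{span}(\omega_\star,\Delta)$. The flows in both appendices exist for all time, by (3).

Let $\delta=\|\Xi\omega_\star\|$, $a=\Xi\omega_\star/\delta$ and $\xi=\Xi^\top a$. Then $\Xi g=(\xi\cdot g)\,a$ for every $g\in\operatorname{span}(\xi,\omega_\star)$. Substitution shows that the LoRA flow is $U=u\,e_ia^\top$, $\Omega=\alpha\Xi+a(\omega-\alpha\xi)^\top$, where
$$\dot u=g\cdot\omega,\qquad\dot\omega=ug,\qquad\Delta=u\omega,\qquad u(0)=0,\quad\omega(0)=\alpha\xi .$$
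This flow conserves $\|\omega\|^2-u^2=\alpha^2$. With $m=\omega\cdot\omega_\star$ and $k=\omega^\top\bar H\omega$,
$$\dot u=Am-ku,\qquad\dot m=u\,g\cdot\omega_\star,\qquad m(0)=\alpha\delta .$$

The variable $\delta^2$ has the $\mathrm{Beta}(\frac R2,\frac{d-R}2)$ law, so $\log(1/\delta)=(\frac12+o(1))\log(d/R)$. Fix a small $\eta$, and assume $0<\delta<\eta/2$ and $\nu\le\eta$. The rate $\lambda=1/\tau_\alpha$ satisfies
$$\lambda^2+b\alpha^2\lambda=A^2,\qquad\frac{A^2}{C\alpha^2}\le\lambda\le\min\Big(A,\frac{A^2}{b\alpha^2}\Big).$$

**Search phase.** Let $t_1$ be the first time at which $m=\eta\alpha$. As long as $\|\Delta\|\le A/(2H)$, we have $g\cdot\omega_\star\ge A/2$, and the region
$$u\ge0,\qquad m>0,\qquad h_-u(\alpha^2+u^2)\le Am$$
is forward invariant. Indeed, $\dot u>0$ when $u=0$, and $\dot u\le0<\dot m$ on the last boundary.

In this region, before $t_1$,
$$\|\Delta\|\le\frac{Am}{h_-\alpha}\le\frac{\eta A}{h_-}<\frac A{2H}.$$
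By continuity, these bounds hold on all of $[0,t_1]$. They imply
$$u\le\frac{Am}{h_-\alpha^2}\le C\eta\alpha,\qquad k\le(1+C\eta)b\alpha^2,\qquad\dot m\ge(1-C\eta)Au .$$
For $\chi=\lambda u+Am$, it follows that
$$\dot\chi\ge\lambda\chi-C\eta A^2u\ge(1-C\eta)\lambda\chi .$$
Since $\chi(0)=A\alpha\delta$ and $\chi\le CA\alpha$, we get $t_1\le(1+C\eta)\lambda^{-1}\log(C/\delta)$.

**Descent phase.** We have $\dot G\ge\dot u^2+\dot m^2$. On $[0,t_1]$,
$$Am=\dot u+ku\le|\dot u|+C\frac{\alpha^2}A\,\dot m\le C\frac{\alpha^2}A\sqrt{\dot G}.$$
Thus $\frac d{dt}m^2\le C\alpha^2\dot G/A^2$. Integrating gives $G(t_1)\ge\eta^2A^2/C$.

For $t_1\le t\le T$, (2) gives $\|\Delta\|\ge G/A\ge A/C_\eta$. Since $\|\Delta\|^2=u^2(\alpha^2+u^2)$, this forces
$$u^2\ge\min(A,A^2/\alpha^2)/C_\eta\ge\lambda/C_\eta .$$
By (3), $\dot G\ge u^2\|g\|^2\ge\lambda A^2/C_\eta$. Hence $T\le t_1+C_\eta/\lambda$. Since $\eta$ is arbitrary, the proposition follows. $\square$

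## D The twin adapter: proof of Proposition 3

**Reduction.** Only the $i$-th entries of $u$ and $\bar u$ move, and we denote them by the same letters. By a sign symmetry we may assume $\delta=\xi\cdot\omega_\star>0$. Put
$$\rho^2=1+\alpha^2,\quad\psi=\omega-\alpha\xi,\quad m=\psi\cdot\omega_\star,\quad z=\alpha u+\bar u,\quad q=u-\alpha\bar u .$$
Then $\Delta=u\psi+z\xi$ and $\alpha z=\rho^2u-q$. The flow is $\dot u=g\cdot\omega$, $\dot{\bar u}=g\cdot\xi$, $\dot\omega=ug$. With $k=\xi^\top\bar H\xi\in[h_-,H]$, (8) gives
$$\dot\psi=ug,\qquad\dot q=g\cdot\psi,\qquad\dot u=\dot q+\alpha A\delta-k(\rho^2u-q)-\alpha u\,\xi^\top\bar H\psi.\tag{9}$$

Fix a small $\eta$, and assume that $\delta$ and $\varepsilon$ are sufficiently small in terms of $\eta$. Let $t_1$ be the first time at which $\|\Delta\|=\eta A$ or $\|\psi\|=\eta$. Until then, $\|g-A\omega_\star\|\le H\eta A$.

**Positivity.** Since $\dot u(0)=\alpha A\delta>0$, the variable $u$ is positive on an initial interval. On that interval, up to time $t_1$, integrating $\dot\psi=ug$ gives $m\ge(1-C\eta)\|\psi\|$. Consequently
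$$\dot m\ge(1-C\eta)Au,\qquad\dot q\ge(1-C\eta)Am\ge0.\tag{10}$$

Let $\bar\rho^2=\rho^2+\alpha H\eta/h_-$ and $D=\bar\rho^2u-q$. By (9), $\dot u\ge\dot q+\alpha A\delta-kD$. Since $\bar\rho\ge1$ and $\dot q\ge0$,
$$\dot D\ge\bar\rho^2(\alpha A\delta-kD),\qquad\text{so}\qquad D(t)\ge\frac{\alpha A\delta}H\big(1-e^{-Ht}\big).$$
In particular $\bar\rho^2u=q+D$ cannot return to zero. All these inequalities therefore hold on $[0,t_1]$.

**Search phase.** For $1\le t\le t_1$ we have $D\ge D_0:=A\delta/C$. Put $\lambda=(1-C\eta)A/\bar\rho$. By (10),
$$\frac d{dt}(\bar\rho m)\ge\lambda(q+D_0),\qquad\frac d{dt}(q+D_0)\ge\lambda\bar\rho m .$$
Comparison with the corresponding linear system gives $\bar\rho m\ge D_0\sinh\lambda(t-1)$ and $q+D_0\ge D_0\cosh\lambda(t-1)$. Hence
$$um\ge\frac{A^2\delta^2}C\,\sinh2\lambda(t-1).$$

The vector $n=\omega_\star-\delta\xi$ is orthogonal to $\xi$ and has norm at most one. On $[0,t_1]$,
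$$n\cdot\Delta=u(m-\delta\,\xi\cdot\psi)\in[um/2,\ 2um].\tag{11}$$
So $um\le2\eta A$ on this interval, and therefore
$$t_1\le1+\frac1{2\lambda}\log\frac C{A\delta^2}.\tag{12}$$

**The state at time $t_1$.** By (10) and the bound $um\le2\eta A$,
$$\frac d{dt}m^3\le CAum^2\le CA^2m\le CA\dot q .$$
Thus $m^3\le CAq\le CAu$, and $m^4\le CA^2$. It follows that $\|\psi\|\le C\sqrt A<\eta$ on $[0,t_1]$. Hence $\|\Delta(t_1)\|=\eta A$.

Next, (10) bounds both $Am$ and $Au$ by $C\sqrt{\dot G}$. Therefore $A\frac d{dt}(um)\le C\dot G$, and $Aum\le CG$. At time $t_1$, (2) and (11) give
$$\frac{h_-}2\eta^2A^2\le A\,\omega_\star\cdot\Delta\le\delta\eta A^2+2Aum\le\delta\eta A^2+CG .$$
Since $\delta$ is small compared with $\eta$, we conclude that $G(t_1)\ge\eta^2A^2/C$.

**Descent phase.** At all times, $\omega_\star\cdot\Delta\le\delta\|\Delta\|+|u|\,\|\psi\|$. By (2),
$$G\le\frac{A^2\delta^2}{2h_-}+A|u|\,\|\psi\| .$$
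So $|u|\,\|\psi\|\ge A/C_\eta$ for $t\ge t_1$. By (3), $\|\psi(t)\|^2\le CA\,(1+A(t-t_1))$. For $t_1\le t\le T$ we obtain
$$\dot G\ge u^2\|g\|^2\ge\frac{A^3}{C_\eta\,(1+A(t-t_1))}.$$
Integrating and using $G\le L_0\le CA^2$ gives $T\le t_1+C_\eta/A$.

Combine this with (12), $A\sim c\varepsilon$ and $\log(1/\delta^2)=(1+o(1))\log d$. Since $\eta$ is arbitrary, the proposition follows. $\square$

## E All smooth adapters: proofs of Proposition 4 and Corollary 5

Let $J=D\Phi(0)$, and let $\delta$ be the norm of the projection of $E$ on the range of $J$. By (4), $\log(1/\delta)\ge(\frac12-o(1))\log(d^2/p)$.

For $\|\theta\|\le r$ we have $\|\Phi-J\theta\|\le\beta\|\theta\|^2/2$. This bounds the component of $\Phi$ orthogonal to the range of $J$. So (2) gives
$$0\le G\le A\delta\|\Phi\|+\frac{A\beta}2\|\theta\|^2-\frac{h_-}2\|\Phi\|^2\le\frac{A^2\delta^2}{2h_-}+\frac{A\beta}2\|\theta\|^2.\tag{13}$$

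*Proof of Proposition 4(i).* Apply Lemma 2 with
$$\lambda=A\beta,\qquad r_0=\frac{A\delta}{\sqrt{h_-\lambda}},\qquad r_1=\sqrt{L_0/\lambda}.$$
For small $\varepsilon$ we have $r_1\le r$ and $r_1/r_0\ge1/(C\delta)$. Hence $T\ge(\log(1/\delta)-C)/(\beta A)$. $\square$

*Proof of Proposition 4(ii).* Let $\delta_*=\frac18\sqrt{h/c}$, and assume $\delta\le\delta_*$. Fix a small $\eta$, and let $t_1$ be the first time at which $\|\theta\|=\eta\sqrt A$. By (13), $G<L_0/2$ until then, so $T\ge t_1$.

On $[0,t_1]$, solving the quadratic inequality in (13) gives
$$\|\Phi\|\le C\big(A\delta+\sqrt A\,\|\theta\|\big).$$
By (2), it follows that $\|\nabla\mathcal L\|\le(1+C\eta+C\delta)A$.

Let $P$ be the orthogonal projection onto $\ker J$. Then
$$\sigma\|\theta-P\theta\|\le\|J\theta\|\le\|\Phi\|+\frac\beta2\|\theta\|^2\le C\big(A\delta+\sqrt A\,\|\theta\|\big).$$
For small $\varepsilon$ this yields $\|\theta\|\le(1+\eta)(\|P\theta\|+CA\delta)$. Since $PJ^*=0$,
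$$\|P\dot\theta\|=\|P(D\Phi(\theta)-J)^*\nabla\mathcal L\|\le(1+C\eta+C\delta)\,\beta A\,\big(\|P\theta\|+CA\delta\big).$$
Grönwall's inequality gives
$$T\ge t_1\ge\frac1{(1+C\eta+C\delta)\,\beta A}\,\log\frac\eta{C\delta\sqrt A}.\tag{14}$$
The claim follows because $\delta\to0$ in probability, $A\sim c\varepsilon$, and $\eta$ is arbitrary. $\square$

*Proof of Corollary 5.* If $J=0$ then $T=\infty$. Otherwise, a fixed adapter meets the smoothness and singular-value hypotheses for some $r,\beta,\sigma$. Then (14) proves (i) on the event $\delta\le\delta_*$, whose probability is bounded below by (4).

For (ii), take $\delta$ as in App. B. If $\delta\le\delta_*$ and $r$ is small, (7) gives $G<L_0/2$ while $\|\theta\|\le r/2$. By (3), $T\ge r^2/(4L_0)$, which is of order $\varepsilon^{-2}$. The probability is again bounded below by (4).

For (iii), use (12) and $T\le t_1+C_\eta/A$ with one fixed $\eta$. Both bounds are deterministic. $\square$
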